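# Spare Neurons in Learning: The Case of Few Don't Cares

Claude

*Autonomous unpublished manuscript*

***Abstract*— A fully connected layered network with arbitrary Boolean node functions is easy to load when the responses are fully specified, and NP-hard to load when they may contain don't care symbols. We ask how many extra neurons make loading easy again. With at most $p\ge1$ don't cares per response, the answer is exactly $p-1$ neurons per hidden layer, unless P = NP. More sharply, the best ratio within which a smallest compatible grouping can be approximated in polynomial time is exactly $2^{p-1}$. The lower bounds follow by a deterministic reduction from unique games.**

## I. Introduction

Working in Judd's framework [1], Oláh and Szepesvári [2] traced the hardness of loading fully connected layered networks to the don't care symbols of the task. They showed that the width needed in the hidden layers is the logarithm of the size of a smallest *compatible grouping*. A designer, however, can usually afford a few more neurons than are strictly needed. Suppose that a network can perform a task, and that each response leaves at most $p$ outputs unspecified. By how much must we widen the network before we can load the task in polynomial time? We prove that $p-1$ spare neurons per hidden layer suffice, while with $p-2$ the problem is NP-hard for every fixed $p\ge2$.

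Compatible groupings were studied independently in computational biology, as clusterings of fingerprints with missing values. A smallest grouping can be found in polynomial time for $p=1$, and approximated within $2^p$ in general [3]. There are also logarithmic ratios [4]. For $p=2$ the problem is NP-hard [4] and APX-hard [5]. We know of no earlier lower bound that grows with $p$. We close this gap by showing that the optimal ratio is $2^{p-1}$.

The algorithm is a simple case of the rounding method of Lovász and of Aharoni, Holzman and Krivelevich [6]. Our main contribution is the lower bound. The same threshold is known for vertex cover in arbitrary $2^p$-partite $2^p$-uniform hypergraphs [7], [8]. That result does not apply here, because our hyperedges must be subcubes: two opposite corners determine all the others, and every corner is available at the same price.

Our reduction starts from Khot's Unique Games Conjecture [9], proved in the recent preprint [10], which comes with a Lean formalization. A reader who does not wish to rely on [10] may read the lower bounds as conditional on the conjecture, whose equivalence to the form used here is shown in [11].

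## II. Terminology

### A. Tasks

A *task* $T$ is a nonempty finite set of items, each consisting of a stimulus in $\{0,1\}^s$ and a response in $\{0,1,*\}^r$. We identify a response with the subcube of $\{0,1\}^r$ obtained by filling in its don't care symbols $*$ in all ways. We assume that the stimuli are distinct, since compatible items with the same stimulus can be merged. The class of tasks with at most $p$ don't cares in each response is denoted by $\mathcal T_p$.

### B. Architectures

A fully connected layered (FCL) architecture $A$ is given by its layer sizes $(s,n_1,\dots,n_h,r)$. We assume $h\ge1$. Adding $q$ neurons to each hidden layer gives the architecture $A^{+q}$.

Node functions come from a basis $\mathcal F$, which is either LUF (all Boolean functions) or LSF (the linearly separable ones). An LUF function is stored as a table of the arguments that occur. We write $A<_{\mathcal F}T$ if some configuration of $A$ maps every stimulus to a point of its response.

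### C. Compatible groupings

A *compatible grouping* partitions the items into groups within which the responses pairwise intersect. The least number of groups is $k(T)$. Pairwise intersecting subcubes have a common point, so $k(T)$ is also the least number of points that meet every response. Theorem III.2 of [2] states that

$$A<_{\rm LUF}T\iff k(T)\le 2^{\min_i n_i}.\tag{1}$$

A configuration is obtained from a grouping in polynomial time. The first hidden layer writes down the number of the group, the other hidden layers copy it, and the output layer produces a common point of the group.

### D. The computational problem

*Loading with $q$ spare neurons* is the following problem: given $A$ and $T$ with $A<_{\mathcal F}T$, find a configuration of $A^{+q}$ that performs $T$. Configurations can be checked. A polynomial algorithm would therefore distinguish the case $A<_{\mathcal F}T$ from the case in which $A^{+q}$ cannot perform $T$.

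### E. Games

Let $\Gamma$ be a finite vector space over $\mathbb F_2$. A *game* $G$ over $\Gamma$ is a bipartite multigraph without isolated vertices, with vertex set $V=V_0\cup V_1$, edge set $E$, and a *shift* $c_e\in\Gamma$ on each edge. A labeling $\phi:V\to\Gamma$ satisfies $e=(u,v)$ if $\phi(u)+\phi(v)=c_e$. The largest fraction of edges satisfied by a labeling is $\operatorname{val}(G)$.

**Fact II.1** ([10, Theorem 1.1]) *For all $\eta,\delta\in(0,1/2)$ there is a $\Gamma$ such that it is NP-hard to distinguish games over $\Gamma$ of value at least $1-\eta$ from those of value at most $\delta$.*

### F. Noise and influence

Let $h$ be a function on a finite product probability space. The *influence* of coordinate $b$ on $h$ is $\frac12\mathbb E(h(y)-h(y'))^2$, where $y'$ is $y$ with coordinate $b$ resampled. The operator $\mathcal N_\sigma$ averages over resampling each coordinate independently with probability $\sigma$. The *maximal correlation* of two random variables is the largest correlation between a function of the first and a function of the second.

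**Fact II.2** ([12, Theorem 1.14 and Proposition 1.15]) *Let $(y_b,z_b)$, $b\in\Gamma$, be independent copies of a fixed pair of finitely valued random variables with maximal correlation less than 1. For every $\gamma>0$ there are $\zeta',\tau>0$, independent of $\Gamma$, with the following property. If $F_0(y)$ and $F_1(z)$ take values in $[0,1]$, have means at least $\gamma$, and no coordinate has influence greater than $\tau$ on both, then $\mathbb E F_0(y)F_1(z)\ge2\zeta'$.*

**Fact II.3** ([13, Corollary 1.11], with exponents $0$ and $\sigma$) *For $0<\sigma<1$ and nonzero $h\ge0$ we have $\mathbb E\ln\mathcal N_\sigma h\ge\sigma^{-1}\ln\mathbb E h^\sigma$.*

## III. Too few spare neurons: LUF functions

Fix $p\ge2$, and put $K=2^{p-1}$, $\Omega=\{0,1\}^p$ and $\kappa=|\Omega|=2K$. The elements of $\Omega$ are called *positions*. A position is *left* or *right* according as its first bit is 0 or 1.

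We first move a hard game into a Boolean cube. In a Cartesian power of this game, each point lies on many $p$-dimensional subcubes. We attach random sets of labels to the points, and keep a sparse sample of the subcubes on which these sets cover all labels. Only constantly many random choices are needed, so the task can contain all their outcomes.

### A. Games in the cube

A game is *cubical* if its vertices are distinct binary strings of a common length and the ends of each edge differ in exactly one place. We allow arbitrary subgraphs of a cube of large dimension. Games on the whole cube are studied in [14].

**Proposition III.1** *For every $\delta\in(0,1/2)$ there is a $\Delta$ such that, for every $\eta\in(0,1/2)$, the conclusion of Fact II.1 holds for cubical games of maximum degree at most $\Delta$.*

It will be essential that $\Delta$ does not depend on $\eta$ or $\Gamma$.

*Proof.* Put $m=\lceil2/\delta^2\rceil$. Take $G_0$ from Fact II.1 with parameters $\eta/m$ and $\delta^2/4$.

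The first step is the usual expander replacement. For some $d=d(\delta)$ one can construct in polynomial time, on any number of vertices, a $d$-regular multigraph whose nontrivial normalized eigenvalues are at most $\delta^2/8$ in absolute value. (Add loops to the expanders of [15, Section 2] and take a power.) Put such a graph on the set $E(v)$ of edges at each vertex $v$ of $G_0$.

The vertices of $G_1$ are the pairs $(v,e)$ with $e\in E(v)$. For each edge $e=(u,v)$, each neighbour $e'$ of $e$ in $E(u)$ and each neighbour $e''$ of $e$ in $E(v)$, join $(u,e')$ to $(v,e'')$ with shift $c_e$. Then $G_1$ is $d^2$-regular and $\operatorname{val}(G_1)\ge\operatorname{val}(G_0)$.

Given a labeling of $G_1$, let $P_{v,e}\in\mathbb R^\Gamma$ be the distribution of the label of $(v,e')$ for a random neighbour $e'$ of $e$. Let $P_v$ be its average over $e\in E(v)$. Applying the eigenvalue bound to the indicator of each label and summing gives $\mathbb E_{e\in E(v)}\|P_{v,e}-P_v\|_2^2\le(\delta^2/8)^2$. All these distributions have Euclidean norm at most 1. By Cauchy–Schwarz, the satisfied fraction is

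$$\mathbb E_e\sum_bP_{u,e}(b)P_{v,e}(b+c_e)\le\mathbb E_e\sum_bP_u(b)P_v(b+c_e)+\frac{\delta^2}4\le\operatorname{val}(G_0)+\frac{\delta^2}4 .$$

The second step is in the spirit of Feige's proof system with many provers [16]. Consider an array $\mathbf e=(e_{ij})_{1\le i<j\le m}$ of edges of $G_1$. Write $e_{ij}=(v_{ij},v_{ji})$, with $v_{ij}$ on side 0. The $i$th *row* of the array is $\mathbf v_i=(i,(v_{ij})_{j\ne i})$. For every $\mathbf e$ and $i$, the game $G$ has an edge $(\mathbf e,i)$ joining

$$\{\mathbf v_1,\dots,\mathbf v_m\}\quad\text{to}\quad\{\mathbf v_1,\dots,\mathbf v_m\}\setminus\{\mathbf v_i\},\qquad\text{with shift }\sum_{j>i}c_{e_{ij}} .$$

When sets of rows are written as incidence vectors, $G$ is cubical and of polynomial size. A vertex of $G$ determines at least one end of every $e_{ij}$, so its degree is at most $\Delta=m\,d^{m(m-1)}$.

Given a labeling $\phi$ of $G_1$, label the full set of rows by $\sum_{h<j}\phi(v_{hj})$. Label the set lacking row $i$ by the same sum, with $v_{ij}$ replaced by $v_{ji}$ for all $j>i$. This uses only the rows that are present. The edge $(\mathbf e,i)$ is satisfied whenever all $e_{ij}$ with $j>i$ are. Hence $\operatorname{val}(G_0)\ge1-\eta/m$ implies $\operatorname{val}(G)\ge1-\eta$.

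Conversely, take a labeling of $G$. Fix $i<j$ and all entries of $\mathbf e$ except $e_{ij}$. The set lacking row $j$ now depends only on $v_{ij}$, and the set lacking row $i$ only on $v_{ji}$. If $(\mathbf e,i)$ and $(\mathbf e,j)$ are both satisfied, the labels of these two sets add up to $c_{e_{ij}}$ plus a constant. This happens for at most a $\operatorname{val}(G_1)$ fraction of the choices of $e_{ij}$. Taking the second moment of the fraction of indices $i$ for which $(\mathbf e,i)$ is satisfied, we get

$$\operatorname{val}(G)^2\le1/m+\operatorname{val}(G_1).$$

If $\operatorname{val}(G_0)\le\delta^2/4$, the right side is at most $\delta^2$. □

### B. Random coverings of the labels

As in [7], we turn the integrality gap example of [6] into a family of biased long codes. Fix an integer $L\ge3$ and put $H=KL$. For a *level* $l\in\{0,\dots,L\}$, let $\mu_l$ be the law of a random subset of $\Gamma$ that contains each element independently with probability $l/H\le1/2$.

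A vector of levels $\mathbf l=(l_\omega)_{\omega\in\Omega}$ is *admissible* if $\sum_\omega l_\omega>H$. Each side contributes at most $H$ to the sum, so $\Omega_+=\{\omega:l_\omega>0\}$ then contains both left and right positions.

For each admissible $\mathbf l$ we fix a rational distribution $P_{\mathbf l}$ on $\{0,1\}^\Omega$ with two properties: bit $\omega$ has mean $l_\omega/H$, and the support consists of all nonzero vectors that vanish outside $\Omega_+$. It is constructed as follows. With probability $\beta=1/(\kappa H)$ take one of these vectors uniformly, and let $u\le1$ be the mean of a bit in $\Omega_+$ under this choice. Otherwise lay arcs of lengths $(l_\omega/H-\beta u)/(1-\beta)$, $\omega\in\Omega_+$, end to end on a circle of length 1, and record which arcs contain a random point. The lengths lie in $(0,1)$ and add up to at least 1, so the recorded vector is nonzero.

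Drawing from $P_{\mathbf l}$ independently for each element of $\Gamma$ gives sets $(B_\omega)_{\omega\in\Omega}$ with $B_\omega\sim\mu_{l_\omega}$ and $\bigcup_\omega B_\omega=\Gamma$. We call them the *random $\mathbf l$-covering*.

**Proposition III.2** *There are $\zeta>0$ and $R\ge1$, depending only on $p$ and $L$, with the following property. To each level $l$ and each $h:2^\Gamma\to[0,1]$ one can assign a list $J_l(h)\subseteq\Gamma$ of size at most $R$, in a way that commutes with translations of $\Gamma$, so that the following holds. Suppose that $\mathbf l$ is admissible, that each $h_\omega$ has $\mu_{l_\omega}$-mean at least $1/L$, and that no list $J_{l_\omega}(h_\omega)$ of a left position meets that of a right position. Then the random $\mathbf l$-covering satisfies*

$$\mathbb E\prod_\omega h_\omega(B_\omega)\ge\zeta .$$

*Proof.* There are finitely many vectors $\mathbf l$, and we choose each constant to suit all of them. Functions at level 0 get empty lists. They contribute constant factors of at least $1/L$, so from now on we consider only positions in $\Omega_+$.

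The marginal of $P_{\mathbf l}$ on one side has full support. For small $\sigma>0$ it can therefore be obtained from another distribution $P'$, with the same bit means, by resampling each bit independently with probability $\sigma$. Indeed, resampling acts on signed measures by an invertible linear map that tends to the identity as $\sigma\to0$. Jensen's inequality and Fact II.3 give, for products over that side,

$$\mathbb E\prod h_\omega=\mathbb E_{P'}\prod\mathcal N_\sigma h_\omega\ge\exp\Big(\sum\mathbb E\ln\mathcal N_\sigma h_\omega\Big)\ge L^{-K/\sigma}=:\gamma.\tag{2}$$

This holds for all $[0,1]$-valued functions with means at least $1/L$.

Split $\Omega_+$ into any two nonempty parts. Under $P_{\mathbf l}$, a nonzero pattern on one part occurs together with every pattern on the other. So the maximal correlation of the parts is at most some $\rho<1$. Apply Fact II.2 to the split into left and right, with the $\gamma$ of (2), to obtain $\zeta'$ and $\tau$.

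Conditional expectation given the other sets maps the orthonormal Fourier characters of $B_\omega$ to orthogonal functions. A character of degree $i$ is mapped to a function of norm at most $\rho^i$. Replacing one factor $h_\omega$ by $\mathcal N_\nu h_\omega$ thus changes the expectation of the whole product by at most $\sup_i\rho^i(1-(1-\nu)^i)$. Fix $\nu>0$ so small that this is at most $\zeta'/\kappa$.

Let $J_l(h)$ consist of the coordinates whose influence on $\mathcal N_\nu h$, under $\mu_l$, exceeds $\tau/K^2$. The influences add up to at most $\sup_i i(1-\nu)^{2i}\le1/\nu$, so the lists have size at most $R=\lceil K^2/(\nu\tau)\rceil$.

Let $F_0$ and $F_1$ be the products of the functions $\mathcal N_\nu h_\omega$ over the two sides. By (2), their means are at least $\gamma$. The influence of a coordinate on a product of at most $K$ functions with values in $[0,1]$ is at most $K$ times the sum of its influences on the factors. Hence no coordinate has influence greater than $\tau$ on both $F_0$ and $F_1$, and $\mathbb EF_0F_1\ge2\zeta'$. Undoing the replacements and restoring the factors of level 0 proves the claim with $\zeta=\zeta'L^{-\kappa}$. □

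A *type* is a pair $t=(l,B)$ with $\mu_l(B)>0$. Let $\Theta$ be the set of types. We define a distribution $\mu$ on $\Theta$ by giving each positive level probability $1/H$, giving level 0 the remaining probability $1-1/K$, and then drawing $B$ from $\mu_l$. For every $b\in\Gamma$,

$$\Pr_\mu[b\in B]=\sum_{l=1}^L\frac l{H^2}=\frac{L+1}{\kappa H}.\tag{3}$$

For $c\in\Gamma$, choose an admissible $\mathbf l$ uniformly, draw the random $\mathbf l$-covering, and translate the sets at the right positions by $c$. This gives a random element of $\Theta^\Omega$. Let $w_c$ be its density with respect to the product measure $\mu^\Omega$. Wherever $w_c>0$, every $b\in\Gamma$ has the following property:

$$\text{some left set contains }b,\text{ or some right set contains }b+c.\tag{4}$$

### C. Construction of the task

We fix the constants in the following order. With $\zeta$ and $R$ from Proposition III.2, put

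$$\zeta_0=\frac{\zeta}{2L(L+1)^\kappa},\qquad\delta=\frac1{2LK^2R^2}.$$

Take $\Delta$ from Proposition III.1, and put

$$W=\lceil4\kappa\Delta/\zeta_0\rceil,\qquad\eta=\frac1{\Delta WH}.$$

Proposition III.1 now supplies $\Gamma$. Finally, let $n$ be a sufficiently large constant, in particular at least $W\max_{c,\mathbf t}w_c(\mathbf t)$. The symbols $O(\cdot)$ and $o(1)$ below refer to $n\to\infty$ with the earlier constants fixed. They are uniform in the game.

Let $G$ be a cubical game over $\Gamma$ of maximum degree at most $\Delta$. Regard $X=V\times\{0,1\}^{p-1}$ and $X^n$ as sets of binary strings, by concatenation. For $v\in V_i$, the position of $(v,z)\in X$ is $(i,z)$. Taking positions coordinatewise defines a map $\operatorname{pos}:X^n\to\Omega^n$. An edge $e=(u,v)$ gives a $p$-dimensional subcube $Q_e=\{u,v\}\times\{0,1\}^{p-1}$, which has one point of each position.

A *line* $\lambda$ is specified by a direction $j\in\{1,\dots,n\}$, an edge $e$, and values in $X$ for all coordinates other than $j$. Its points are obtained by letting coordinate $j$ run through $Q_e$, so they form a $p$-dimensional subcube. We write $\lambda_\omega$ for the point whose $j$th coordinate has position $\omega$, and put $c_\lambda=c_e$. The number of lines is $\bar d\,|X|^n$, where

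$$\bar d=n|E|/|X|,\qquad n/\kappa\le\bar d\le n\Delta/\kappa.\tag{5}$$

A *seed* $\xi$ assigns a type with law $\mu$ to each point of $\Omega^n$. It also assigns a uniform number from $\{1/M,2/M,\dots,1\}$ to each axis-parallel line of $\Omega^n$, where $M$ is a common denominator of all values $Ww_c(\mathbf t)/n$. All these choices are independent. Their probabilities are rational, so we may take $\xi$ to be uniform in a finite set $\Xi$ that does not depend on $G$.

Through the map $\operatorname{pos}$, each point $x\in X^n$ inherits a type $t_\xi(x)$, and each line inherits a number. The line $\lambda$ is *kept* if its number is at most

$$\pi_\xi(\lambda)=\frac Wn\,w_{c_\lambda}\big((t_\xi(\lambda_\omega))_{\omega\in\Omega}\big).$$

The types on a line are independent, so each line is kept with probability exactly $W/n$.

The task $T_G$ has one item for each seed $\xi$ and each line kept under $\xi$. Its response is the binary name of $\xi$ followed by the subcube of the line, and its stimulus is a serial number. Thus $T_G\in\mathcal T_p$, and $T_G$ is constructed deterministically in polynomial time.

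Let $S_\xi\subseteq X^n$ be a smallest set that meets all lines kept under $\xi$. Responses belonging to different seeds are disjoint, so

$$\alpha:=\frac{k(T_G)}{|\Xi|\,|X|^n}=\mathbb E_\xi\frac{|S_\xi|}{|X|^n}.$$

**Proposition III.3** *If $\operatorname{val}(G)\ge1-\eta$, then $\alpha\le(L+2)/(\kappa H)$.*

*Proof.* Extend an optimal labeling $\phi$ to the points $x=((v_j,z_j))_{j\le n}$ by $\phi(x)=\sum_j\phi(v_j)$. Select $x$ if the set in its type contains $\phi(x)$. By (3), the expected fraction of selected points is $(L+1)/(\kappa H)$.

Suppose that the edge of $\lambda$ is satisfied. Then the left points of $\lambda$ have a common label $b$, and the right points have the label $b+c_\lambda$. If $\lambda$ is kept, it contains a selected point by (4).

Add one point from every kept line whose edge is not satisfied. By (5), this adds an expected fraction of at most $\eta\bar dW/n\le1/(\kappa H)$. □

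### D. Games of small value

Give $\Xi\times X^n\times\Theta$ the product of the two uniform measures and $\mu$. For functions $f_\omega$ on this space, define

$$\Lambda\big((f_\omega)_\omega\big)=\mathbb E_{\xi,\lambda}\ \mathbb E_{\mathbf t\sim\mu^\Omega}\Big[w_{c_\lambda}(\mathbf t)\prod_\omega f_\omega(\xi,\lambda_\omega,t_\omega)\Big],\tag{6}$$

where $\lambda$ is a uniformly random line. The points outside $S_\xi$ are described by

$$f(\xi,x,t)=\mathbf 1[x\notin S_\xi]\,\mathbf 1[t_\xi(x)=t]/\mu(t).$$

This function is $O(1)$ and has mean $1-\alpha$.

The seed is reused throughout $X^n$, so we need regions in which its values are independent. By König's theorem, the edges of $G$ have a proper colouring with $\Delta$ colours. Fix one, and choose $a\in\{1,\dots,\Delta\}^n$ uniformly, independently of $\xi$. A line of direction $j$ is *active* if its edge has colour $a_j$. This has probability $1/\Delta$.

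For each $j$, partition $X$ into the cubes $Q_e$ of colour $a_j$ and the remaining single points. The product of these partitions divides $X^n$ into *boxes*. Every active line lies in a box, and $\operatorname{pos}$ is injective on each box. For fixed $a$, the types of the points of a box and the numbers of its active lines are therefore mutually independent.

The next step is the usual union bound for random sparsification (compare [17]), applied in each box.

**Proposition III.4** $\Lambda(f,\dots,f)\le\zeta_0/2$.

*Proof.* Fix $a$ and a box $Y$, and condition on the types. For $S\subseteq Y$, let $\Phi(S)$ be the sum of $\pi_\xi(\lambda)$ over the active lines of $Y$ that miss $S$. The probability that $S$ meets all kept active lines of $Y$ is at most $e^{-\Phi(S)}$. Consequently, for $y\ge0$,

$$\Pr\big[\Phi(S_\xi\cap Y)\ge|Y|+y\big]\le2^{|Y|}e^{-|Y|-y}\le e^{-y}.$$

Hence $\mathbb E\,\Phi(S_\xi\cap Y)\le|Y|+1\le2|Y|$. Summing over the boxes and averaging over the types and $a$ gives

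$$\frac1\Delta\cdot\frac Wn\cdot\bar d\,|X|^n\,\Lambda(f,\dots,f)\le2|X|^n.$$

By (5), $\Lambda(f,\dots,f)\le2\kappa\Delta/W\le\zeta_0/2$. □

At a given point, $f$ is concentrated on a single type, whereas Proposition III.2 needs a $[0,1]$-valued function of substantial mean. We obtain such functions by a dense model argument in the sense of Green and Tao [18], replacing one function at a time as in [19]. The entropy estimate is of the kind used by Raz [20].

**Proposition III.5** *There are functions $g_\omega:\Xi\times X^n\times\Theta\to[0,1]$ such that*

$$\mathbb Eg_\omega\ge1-\alpha-o(1)\quad\text{and}\quad\Lambda\big((g_\omega)_\omega\big)\le\Lambda(f,\dots,f)+o(1).$$

*Proof.* We treat the positions in turn. Each $g_\omega$ will take values that are multiples of $1/n$. When we reach $\omega$, every other position $\omega'$ holds a function $f_{\omega'}$ that is either $f$ or $g_{\omega'}$. If $h$ is placed at position $\omega$, then (6) equals $\langle h,D\rangle=\mathbb E[hD]$, where

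$$D(\xi,x,t)=\frac1{\bar d}\sum_{\lambda:\,\lambda_\omega=x}\mathbb E_{\mathbf t}\Big[w_{c_\lambda}(\mathbf t)\prod_{\omega'\ne\omega}f_{\omega'}(\xi,\lambda_{\omega'},t_{\omega'})\ \Big|\ t_\omega=t\Big].$$

Each conditional expectation here is nonnegative and $O(1)$.

First we estimate $D$ from few values. Put $\theta=n^{-1/(2\kappa)}$. Independently of $a$ and $\xi$, form $Z\subseteq X^n$ by taking each point independently with probability $\theta$. Define $\widehat D$ by restricting the sum in $D$ to the active lines whose points other than $x$ all lie in $Z$, and multiplying by $\Delta\theta^{1-\kappa}$.

For fixed $(\xi,x,t)$, the mean of $\widehat D$ over $a$ and $Z$ is $D$. There is at most one active line through $x$ in each direction, so each direction contributes $O(\theta^{1-\kappa}/n)$. Different directions involve different entries of $a$ and disjoint sets of points other than $x$, so their contributions are independent. Hence

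$$\mathbb E_{a,Z}|\widehat D-D|=O(\theta^{1-\kappa}n^{-1/2})=O(\theta).\tag{7}$$

Now fix $a$ and $Z$. For a box $Y$, let $\Pi_Y(\xi)$ be the table of all values $f_{\omega'}(\xi,y,t)$ with $\omega'\ne\omega$, $y\in Y\cap Z$ and $t\in\Theta$. For $x\in Y$, put

$$\tilde f(\cdot,x,t)=\mathbb E_\xi\big[f(\xi,x,t)\mid\Pi_Y\big].$$

On $Y$, the function $\widehat D$ depends on $\xi$ only through $\Pi_Y$. Thus $\langle\tilde f,\widehat D\rangle=\langle f,\widehat D\rangle$. Both $f$ and $\tilde f$ are $O(1)$, so (7) gives

$$\mathbb E_{a,Z}\langle\tilde f,D\rangle\le\langle f,D\rangle+O(\theta).\tag{8}$$

Next we bound the part of $\tilde f$ above 1. We have $\tilde f(\cdot,x,t)\le\Pr[t_\xi(x)=t\mid\Pi_Y]/\mu(t)$. So $\mathbb E_{\xi,t}(\tilde f-1)_+$ is at most the expected total variation distance between the conditional law of $t_\xi(x)$ and $\mu$. By Pinsker's inequality, this is at most the square root of the mutual information $I(t_\xi(x);\Pi_Y)$.

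The types in $Y$ are independent, so $\sum_{x\in Y}I(t_\xi(x);\Pi_Y)$ is at most the entropy of $\Pi_Y$. Each entry of the table has at most $n+1$ possible values, so this entropy is $O(|Y\cap Z|\log n)$. Summing over the boxes and using the concavity of the square root, we obtain

$$\mathbb E_{a,Z}\,\mathbb E(\tilde f-1)_+=O\big(\sqrt{\theta\log n}\big)=o(1).\tag{9}$$

Let $g_\omega$ be $\mathbb E_{a,Z}\min(1,\tilde f)$, rounded down to a multiple of $1/n$. Since $\mathbb E\tilde f=1-\alpha$, (9) gives the required mean. Since $D\ge0$, (8) shows that replacing $f$ by $g_\omega$ increases $\Lambda$ by at most $O(\theta)$. There are only $\kappa$ replacements. □

**Proposition III.6** *If $\operatorname{val}(G)\le\delta$, then $\alpha>K(L-2)/(\kappa H)$.*

*Proof.* Suppose not, and take the functions $g_\omega$ of Proposition III.5. Let $l_\omega(\xi,x)$ be the largest level $l$ at which the function $B\mapsto g_\omega(\xi,x,(l,B))$ has $\mu_l$-mean at least $1/L$. Let $J_\omega(\xi,x)$ be the list of that function. If there is no such level, let the list be empty.

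Define the *cost* of a pair $(\xi,\lambda)$ as

$$C=H\sum_\omega\big(1-\mathbb E_{t\sim\mu}\,g_\omega(\xi,\lambda_\omega,t)\big).$$

A position whose level $l_\omega=l_\omega(\xi,\lambda_\omega)$ is undefined contributes at least $(1-1/L)H=K(L-1)$. Any other position contributes at least $(1-1/L)(L-l_\omega)$. So if $C<K(L-1)$, then all levels are defined and $\sum_\omega(L-l_\omega)<H$. Since $\kappa L=2H$, the levels then form an admissible vector.

For uniform $x\in X^n$, the number of lines with $\lambda_\omega=x$ is a sum of $n$ independent terms in $[0,\Delta]$, with total mean $\bar d\ge n/\kappa$. Hence the law of $\lambda_\omega$ is within total variation distance $O(n^{-1/2})$ of uniform. It follows that

$$\mathbb EC\le\kappa H\alpha+o(1)\le K(L-2)+o(1).$$

By Markov's inequality, the levels are defined and admissible with probability at least $1/(L-1)-o(1)\ge1/L$.

Next fix $\xi$, the direction $j$ of the line, and its other coordinates, so that only its edge is random. Fix also a left position $\omega=(0,z)$ and a right position $\omega'=(1,z')$. Label each $u\in V_0$ by a random element of the list $J_\omega$ at the point with $j$th coordinate $(u,z)$. Label each $v\in V_1$ in the same way, using $J_{\omega'}$ and $(v,z')$. For empty lists use any label. Since $\operatorname{val}(G)\le\delta$, the event

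$$J_\omega(\xi,\lambda_\omega)\cap\big(J_{\omega'}(\xi,\lambda_{\omega'})+c_\lambda\big)\ne\emptyset$$

has probability at most $R^2\delta$. The union of these $K^2$ events has probability at most $1/(2L)$.

Thus, for at least a $1/(2L)$ fraction of the pairs $(\xi,\lambda)$, the levels are admissible and none of these events occurs. For such a pair, Proposition III.2 applies to the functions at these levels, after the right ones are translated by $c_\lambda$. The experiment defining $w_{c_\lambda}$ chooses this level vector with probability at least $(L+1)^{-\kappa}$. So the inner expectation in (6) is at least $\zeta(L+1)^{-\kappa}$, and $\Lambda((g_\omega)_\omega)\ge\zeta_0$. For large $n$ this contradicts Propositions III.4 and III.5. □

### E. Results

**Theorem III.1** *Fix $p\ge2$ and $\varepsilon\in(0,1]$. Given $T\in\mathcal T_p$ and a positive integer $N$, it is NP-hard to distinguish*

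$$k(T)\le2^N\qquad\text{from}\qquad k(T)>(2^{p-1}-\varepsilon)\,2^N .$$

*Proof.* Put $k_0=|\Xi||X|^n(L+2)/(\kappa H)$, which is at least 1 for large $n$. By Propositions III.1, III.3 and III.6, it is NP-hard to distinguish $k(T_G)\le k_0$ from $k(T_G)>K\frac{L-2}{L+2}k_0$.

Let $N$ be least with $2^N\ge Lk_0$. Let $T$ consist of $\lfloor2^N/k_0\rfloor<2L$ copies of $T_G$, separated by different prefixes on their stimuli and responses. In the first case $k(T)\le2^N$. In the second case

$$k(T)>\Big(1-\frac1L\Big)\frac{L-2}{L+2}\,K\,2^N .$$

It remains to take $L$ large enough. □

**Theorem III.2** *For every $p\ge2$, loading tasks of $\mathcal T_p$ into FCL networks with $p-2$ spare neurons is NP-hard for the basis LUF. This holds for every fixed positive number of hidden layers.*

*Proof.* Apply Theorem III.1 with $\varepsilon=1$, and let $A$ have layer sizes $(s,N,\dots,N,r)$. In the first case $A<_{\rm LUF}T$ by (1). In the second case $k(T)>2^{N+p-2}$, so $A^{+(p-2)}$ cannot perform $T$. □

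## IV. Too few spare neurons: LSF functions

As in [2], wide layers allow threshold neurons to imitate tables. Call $A$ an *hourglass* for $T$ if its layer sizes are $(s,n_1,n_2,n_3,r)$ with $n_1,n_3\ge|T|$.

**Proposition IV.1** *An hourglass performs $T$ with the basis LSF if and only if $k(T)\le2^{n_2}$. A configuration can be computed in polynomial time from any compatible grouping of size at most $2^{n_2}$.*

*Proof.* Necessity follows from (1). Given a grouping, use one neuron of the first hidden layer to recognize each stimulus, as a conjunction of literals. The middle layer computes each bit of the group number as a disjunction of these neurons. The third hidden layer recognizes the group numbers, of which there are at most $|T|$. Each output is the disjunction over those groups whose chosen common point has a 1 in that place. All these functions are linearly separable. □

**Theorem IV.1** *For every $p\ge2$, loading tasks of $\mathcal T_p$ into hourglasses with $p-2$ spare neurons is NP-hard for the basis LSF.*

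*Proof.* Repeat the proof of Theorem III.2 with layer sizes $(s,|T|,N,|T|,r)$, using Proposition IV.1 in place of (1). □

## V. Enough spare neurons: loading in polynomial time

**Theorem V.1** *Let $p\ge1$ and $T\in\mathcal T_p$. A compatible grouping of size at most $2^{p-1}k(T)$ can be found in time polynomial in $2^p$ and the size of $T$.*

*Proof.* Put $K=2^{p-1}$. Introduce a variable $y_x\ge0$ for each of the at most $2^p|T|$ points that lie in a response. Minimize $\sum_xy_x$ subject to $\sum_{x\in Q}y_x\ge1$ for every response $Q$. The optimum is at most $k(T)$.

For $0<\theta<1$, let $S_\theta$ contain the points of even parity with $Ky_x\ge\theta$ and the points of odd parity with $Ky_x\ge1-\theta$. A response has at most $K$ points of each parity. If it missed $S_\theta$, its variables would add up to less than $\theta+(1-\theta)=1$. So $S_\theta$ meets every response.

For uniform $\theta$, the expected size of $S_\theta$ is at most $K\sum_xy_x\le K\,k(T)$. The set changes only at the values $Ky_x$ and $1-Ky_x$, so we can list all the sets $S_\theta$ and take a smallest. Assigning each item to a point of this set in its response gives the grouping. □

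**Theorem V.2** *For $p\ge1$, tasks of $\mathcal T_p$ can be loaded with $p-1$ spare neurons in polynomial time, even when $p\le r$ is part of the input. This holds for all FCL networks with the basis LUF, and for hourglasses with the basis LSF.*

*Proof.* Let $N$ be the size of the narrowest hidden layer of $A$. Since $A$ can perform $T$, we have $k(T)\le2^N$. If $2^{p-1}\ge|T|$, put each item in a group of its own. Otherwise $2^p<2|T|$, and the algorithm of Theorem V.1 runs in polynomial time. Either way we obtain at most $2^{N+p-1}$ groups. Load them into $A^{+(p-1)}$ by the construction following (1), or by Proposition IV.1. □

## VI. Conclusion

The freedom left by don't care symbols has an exact price in neurons. The first don't care allowed in a response is free, and each further one costs one neuron per hidden layer. Behind this count lies the approximation threshold $2^{p-1}$ for compatible groupings, which also settles the approximability of fingerprint clustering with a fixed number of missing values.

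For the basis LSF we needed wide layers on both sides of the narrow one. When the narrow layer feeds the outputs directly, the codes of the groups must also make every output linearly separable. The number of spare neurons needed in that case remains open.

## References

[1] J. S. Judd, *Neural Network Design and the Complexity of Learning.* MIT Press, 1990.

[2] B. Oláh and Cs. Szepesvári, "Complexity of learning: the case of everyday neural networks," *Proc. IEEE ICNN'94*, vol. I, pp. 61–65, 1994.

[3] A. Figueroa, J. Borneman and T. Jiang, "Clustering binary fingerprint vectors with missing values for DNA array data analysis," *J. Comput. Biol.* 11, pp. 887–901, 2004.

[4] A. Figueroa, A. Goldstein, T. Jiang, M. Kurowski, A. Lingas and M. Persson, "Approximate clustering of fingerprint vectors with missing values," *Proc. CATS*, pp. 57–60, 2005.

[5] P. Bonizzoni, G. Della Vedova and R. Dondi, "Approximating clustering of fingerprint vectors with missing values," arXiv:cs/0511082, 2005.

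[6] R. Aharoni, R. Holzman and M. Krivelevich, "On a theorem of Lovász on covers in $r$-partite hypergraphs," *Combinatorica* 16, 1996.

[7] V. Guruswami, S. Sachdeva and R. Saket, "Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs," *SIAM J. Discrete Math.* 29, 2015.

[8] A. Kumar, R. Manokaran, M. Tulsiani and N. K. Vishnoi, "On LP-based approximability for strict CSPs," *Proc. SODA*, 2011.

[9] S. Khot, "On the power of unique 2-prover 1-round games," *Proc. STOC*, 2002.

[10] OpenAI, "The Unique Games Theorem," preprint, 23 September 2026, github.com/openai/math.

[11] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?," *SIAM J. Comput.* 37, 2007.

[12] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.* 19, 2010. Numbering as in arXiv:math/0703683.

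[13] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.* 23, 2013. Numbering as in arXiv:1108.1210.

[14] N. Agarwal, G. Kindler, A. Kolla and L. Trevisan, "Unique games on the hypercube," arXiv:1405.1374, 2014.

[15] I. Dinur, "The PCP theorem by gap amplification," *J. ACM* 54, 2007.

[16] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM* 45, 1998.

[17] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC*, 2001.

[18] B. Green and T. Tao, "The primes contain arbitrarily long arithmetic progressions," *Ann. of Math.* 167, 2008.

[19] D. Conlon, J. Fox and Y. Zhao, "A relative Szemerédi theorem," *Geom. Funct. Anal.* 25, 2015.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.* 27, 1998.
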